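# Radii of convergence for tensor recovery in hierarchical representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of low rank in a hierarchical format can be recovered by the Riemannian gradient iteration (RGI) if the measurement map has the tensor restricted isometry property (TRIP) and the initial guess is close enough. We study how close it must be in the worst case. Let $\delta\in(0,1)$ bound the isometry constant at three times the working rank, and let $\sigma$ be the smallest nonzero singular value of the matricisations of the unknown tensor. For tensor trains of order $d$ and known rank, RGI with sufficiently short steps converges from every distance below $\rho_d(\delta)\sigma$, where $\rho_d(\delta)$ solves an explicit scalar equation. An example with equal ranks has a false stationary point at exactly this distance, so no step length or retraction guarantees a larger radius. In every hierarchical format the radius is at least $\sqrt{1-\delta^2}\,\sigma$, whatever the order. A fixed fraction of this radius remains valid for unit steps, overestimated ranks and small noise. Tensor iterative hard thresholding with unit steps behaves differently. For tensor trains of fixed order $d\ge3$, fixed equal ranks and fixed $\delta$, its worst-case radius has exact order $\sigma n^{-(d-2)}$ in the mode size $n$. We construct $\mathcal O(n)$ measurements with the TRIP for which it has an attracting false fixed point at such a distance.

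## 1 Introduction

For sparse vectors and low rank matrices, a small restricted isometry constant guarantees that iterative hard thresholding recovers the unknown from any initial guess [6, 9]. The corresponding problem for tensors is to find $\mathbf u\in\mathbb R^{n_1\times\cdots\times n_d}$ from $\mathbf b=\mathcal A\mathbf u\in\mathbb R^m$, where $m\ll n_1\cdots n_d$ and $\mathbf u$ has low rank in the Tucker, tensor train (TT) or hierarchical Tucker format [8, 12].

Rauhut, Schneider and Stojanac [13] analysed two algorithms for this problem under the tensor restricted isometry property (TRIP). They showed that the *Riemannian gradient iteration* (RGI) converges locally whenever $\delta_{3\mathbf r}\le\delta<1$, and identified the small, unspecified size of the neighbourhood as the drawback of this result. For *tensor iterative hard thresholding* (TIHT) they obtained global convergence under an additional hypothesis on the iterates; see also [14]. Robustness of RGI was left open.

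Explicit neighbourhoods have since been found for matrices by Wei, Cai, Chan and Leung [17], and for tensor trains by Budzinskiy and Zamarashkin [4]. Luo and Zhang [11] treat the Tucker format, including overestimated ranks and noise. Completion and modewise measurements are studied in [5] and [19]. The gradient results in [4, 11] rely on the quasi-optimality of truncation and require isometry constants of order $d^{-1/2}$. Their radii tend to zero with $d$ in the worst case, when measured in units of the smallest nonzero singular value $\sigma(\mathbf u)$ of the matricisations. The best curvature estimate for tensor trains that we know of also carries a factor $\sqrt{d-1}$ [2].

In this article we determine how far the local theorem of [13] can be improved. For tensor trains of known, equal ranks and sufficiently short steps, the largest radius that the TRIP guarantees for RGI is $\rho\,\sigma(\mathbf u)$, where $\rho\in(0,1)$ solves
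$$
d\,(1-\rho^2)\big((1-\rho^2)^{-1/d}-1\big)=\delta^2\rho^2 .
$$
For $\delta=1/2$ this gives $0.95<\rho<0.99$ in every order $d\ge2$. For the other formats our upper and lower bounds have the same limit as $d\to\infty$. With unit steps, overestimated ranks and small noise we prove convergence within $\sqrt{(1-\delta^2)/5}\,\sigma(\mathbf u)$, which is optimal up to an absolute factor.

We then show that TIHT can have a far smaller neighbourhood of convergence. For tensor trains with unit steps it converges locally without the additional hypothesis of [13]. However, for fixed order $d\ge3$, rank and $\delta$, its guaranteed radius has exact order $\sigma(\mathbf u)\,n^{-(d-2)}$. All our examples use specially constructed measurement maps. They give no lower bounds for Gaussian maps.

Several ingredients have precedents. The matrix step in Lemma 1 is the usual argument behind the curvature bound of [17]. For rank one, the maximal curvature was computed by Breiding and Eggleston [3]. A perturbation bound for TT truncation, with constants that grow with $d$, appears in [5]. Zhang and Zhang [18] showed for positive semidefinite matrices that false stationary points are governed by the angle between the error and the tangent space, and Theorem 4(a) follows their idea. The example for TIHT exploits the gap between the spectral norms of a tensor and of its matricisations, which is familiar from tensor PCA [15].

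## 2 Hierarchical tensors

### 2.1 Matricisations and multi-linear rank

Let $\mathcal H_d=\bigotimes_{i=1}^d\mathbb R^{n_i}$, $d\ge2$, with the Euclidean norm $\|\cdot\|$. The canonical basis vectors of each factor are $\mathbf e_0,\mathbf e_1,\dots$.

We describe a format by a list $\alpha_1,\dots,\alpha_{p-1}$ of distinct, nonempty, proper subsets of $\{1,\dots,d\}$. For $j<k$ we require $\alpha_j\subset\alpha_k$ or $\alpha_j\cap\alpha_k=\emptyset$. For any two modes, some $\alpha_k$ must contain exactly one of them. The number $p$ counts the component tensors. The standard cases are the following.

- The TT format has $\alpha_k=\{1,\dots,k\}$ and $p=d$.
- The Tucker format has $\alpha_k=\{k\}$ and $p=d+1$.
- For a binary dimension tree we list all nodes except the root and one of its sons, whose rank constraint is redundant. Then $p=2d-2$.

Let $\mathbf W^{\alpha_k}$ be the matricisation of $\mathbf w$ whose rows are indexed by the modes in $\alpha_k$, and let $\|\mathbf w\|_{(k)}$ be its spectral norm. The multi-linear rank of $\mathbf w$ is the tuple of ranks of these matrices. The tensors of rank $\mathbf r=(r_k)$ form a manifold $\mathcal M_{\mathbf r}$, and those of rank at most $\mathbf r$ form a closed set $\mathcal M_{\le\mathbf r}$.

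For $\mathbf u\ne0$, let $\sigma(\mathbf u)$ be the smallest nonzero singular value among $\mathbf U^{\alpha_1},\dots,\mathbf U^{\alpha_{p-1}}$. If $\mathbf u\in\mathcal M_{\mathbf r}$, then every point of $\mathcal M_{\le\mathbf r}$ at distance less than $\sigma(\mathbf u)$ from $\mathbf u$ lies in $\mathcal M_{\mathbf r}$.

An operator *acts on* a set of modes if it is the tensor product of an operator on these modes with the identity. We write $P^\perp=I-P$. Given commuting orthogonal projections $P_1,P_2,\dots$, where $P_j$ acts on $\alpha_j$, we put
$$
\Pi_0=I,\qquad \Pi_k=P_1\cdots P_k,\qquad \Delta_k=\Pi_{k-1}-\Pi_k=P_k^\perp\Pi_{k-1}.\tag{1}
$$
The $\Delta_k$ are orthogonal projections with mutually orthogonal ranges.

### 2.2 Tangent spaces and truncation

For $\mathbf v\neq0$, let $\mathcal T_{\mathbf v}$ be the tangent space at $\mathbf v$ to the manifold of tensors with the same rank as $\mathbf v$. This definition also applies at singular points of $\mathcal M_{\le\mathbf r}$. Let $P_k$ and $Q_k$ project onto the column and row space of $\mathbf V^{\alpha_k}$. They act on $\alpha_k$ and on its complement, respectively.

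By nestedness of these spaces, the $P_k$ commute, and $Q_k$ commutes with $\Delta_k$. The tangent space is the orthogonal sum of the gauged variations of the components [10, 16]. In our notation these are the ranges of the operators $Q_k\Delta_k$ and, for the root, of $\Pi_{p-1}$. Hence
$$
I-P_{\mathcal T_{\mathbf v}}=\sum_{k=1}^{p-1}Q_k^\perp\Delta_k.\tag{2}
$$
We have $\mathbf v\in\mathcal T_{\mathbf v}$. Every $\boldsymbol\xi\in\mathcal T_{\mathbf v}$ is also tangent to each of the fixed-rank matrix manifolds, so
$$
P_k^\perp Q_k^\perp\boldsymbol\xi=0,\qquad k=1,\dots,p-1.\tag{3}
$$
In particular, the rank of $\boldsymbol\xi$ is at most twice that of $\mathbf v$.

For truncation we use the sequential hierarchical singular value decomposition [7], which for tensor trains is the TT-SVD of [12, 13]. Given $\mathbf y_0=\mathbf y$, let now $P_k$ project onto the $r_k$ leading left singular vectors of $\mathbf Y_{k-1}^{\alpha_k}$, or onto its column space if its rank is smaller. Ties are broken arbitrarily. Set
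$$
\mathbf y_k=P_k\mathbf y_{k-1},\qquad \mathbf H_{\mathbf r}(\mathbf y)=\mathbf y_{p-1}.
$$
By induction, the range of $P_k$ lies in that of $P_j$ whenever $\alpha_j\subset\alpha_k$. Thus these projections commute as well, $\mathbf y_k=\Pi_k\mathbf y$, and $\mathbf H_{\mathbf r}(\mathbf y)\in\mathcal M_{\le\mathbf r}$.

Let $Q_k$ project onto the row space of $\mathbf Y_k^{\alpha_k}$. The discarded part $\mathbf t_k=\mathbf y_{k-1}-\mathbf y_k=\Delta_k\mathbf y$ satisfies $Q_k\mathbf t_k=0$. Therefore
$$
\langle\mathbf t_k,\mathbf u\rangle=\langle\mathbf t_k,Q_k^\perp\Delta_k\mathbf u\rangle\qquad\text{for all }\mathbf u\in\mathcal H_d.\tag{4}
$$

### 2.3 Estimates that are uniform in the order

Both (2) and (4) lead to the tensors $Q_k^\perp\Delta_k\mathbf u$. We bound them in proportion to $\|\Delta_k\mathbf u\|$, so that summation over $k$ costs no factor depending on $d$.

**Lemma 1.** *Let $\sigma(\mathbf u)=1$. Let $P_1,\dots,P_k$ be as in (1), and let $Q$ be an orthogonal projection acting on the complement of $\alpha_k$. Put $x_j=1-\|\mathbf u-\Pi_j\mathbf u\|^2$, so that $\|\Delta_j\mathbf u\|^2=x_{j-1}-x_j$.*

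*(a) If $x_k>0$, then*
$$
\|Q^\perp\Delta_k\mathbf u\|^2\le\|\Delta_k\mathbf u\|^2\,\|Q^\perp\Pi_k\mathbf u\|_{(k)}^2\,/\,x_k .
$$

*(b) If $\mathbf w=\Pi_k\mathbf w=Q\mathbf w$ and $E=\|\mathbf u-\mathbf w\|<1$, then $x_k\ge1-E^2$ and*
$$
\|Q^\perp\Delta_k\mathbf u\|^2\le\|\Delta_k\mathbf u\|^2\Big(1-\frac{1-E^2}{x_k}\Big)\le\|\Delta_k\mathbf u\|^2E^2 .
$$

*Proof.* (a) Identify tensors with their matricisations for $\alpha_k$, and let $s$ be the rank of $\mathbf U^{\alpha_k}$. Each $P_j$ with $j\le k$ multiplies from the left or from the right by an orthogonal projection. For a matrix $X$ and an orthogonal projection $P$ we have $X^TX=(PX)^TPX+(P^\perp X)^TP^\perp X$. Weyl's inequality gives
$$
\sigma_s(PX)^2\ge\sigma_s(X)^2-\|P^\perp X\|^2 ,
$$
and the same holds for right multiplication. Applying this $k$ times shows that $Y=\Pi_k\mathbf u$ satisfies $\sigma_s(Y)^2\ge x_k>0$.

The matrix $\Pi_{k-1}\mathbf u$ has rank at most $s$. It therefore has the same row space as $Y=P_k\Pi_{k-1}\mathbf u$, and this space contains the rows of $Z=\Delta_k\mathbf u$. Hence $ZQ^\perp=ZY^+\,YQ^\perp$, where the pseudoinverse $Y^+$ has spectral norm at most $x_k^{-1/2}$.

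(b) The assumptions on $\mathbf w$ give
$$
(1-x_k)+\|Q^\perp\Pi_k\mathbf u\|^2=\|\Pi_k^\perp(\mathbf u-\mathbf w)\|^2+\|Q^\perp\Pi_k(\mathbf u-\mathbf w)\|^2\le E^2 .
$$
Insert this into (a) and use $x_k\le1$. ∎

For $0<t<1$ and $p\ge2$ define
$$
\varphi_p(t)=\frac{1-t^2}{t^2}\;p\big((1-t^2)^{-1/p}-1\big),\qquad
\varphi_\infty(t)=\frac{1-t^2}{t^2}\log\frac1{1-t^2}.
$$
The substitution $1-t^2=(1+\tau^2)^{-p}$ gives
$$
\varphi_p(t)=\frac{p\tau^2}{(1+\tau^2)^p-1}.\tag{5}
$$
Thus $\varphi_p$ decreases strictly from $1$ to $0$. So does $\varphi_\infty$, which equals $s/(e^s-1)$ for $1-t^2=e^{-s}$. As $p$ grows, $\varphi_p(t)$ decreases to $\varphi_\infty(t)\ge1-t^2$.

**Theorem 1 (Angle between secant and tangent space).** *Let $\mathbf u\ne0$, and let $\mathbf v\in\mathcal H_d$ satisfy $0<E=\|\mathbf u-\mathbf v\|<\sigma(\mathbf u)$. The ranks of $\mathbf u$ and $\mathbf v$ need not agree. Then*
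$$
\|P_{\mathcal T_{\mathbf v}}(\mathbf u-\mathbf v)\|^2\ge\varphi_p\big(E/\sigma(\mathbf u)\big)\,E^2 .
$$
*In particular, $\|(I-P_{\mathcal T_{\mathbf v}})(\mathbf u-\mathbf v)\|\le E^2/\sigma(\mathbf u)$.*

*Proof.* Scale so that $\sigma(\mathbf u)=1$. Use the projections in (2), and put $x_p=1-E^2$. The summands in (2) have orthogonal ranges, so Lemma 1(b) with $\mathbf w=\mathbf v$ yields
$$
\|(I-P_{\mathcal T_{\mathbf v}})(\mathbf u-\mathbf v)\|^2
\le\sum_{k=1}^{p}(x_{k-1}-x_k)\Big(1-\frac{x_p}{x_k}\Big)
=E^2-x_p\sum_{k=1}^p\Big(\frac{x_{k-1}}{x_k}-1\Big).
$$
Here we have added the term $k=p$ to the first sum, as it vanishes. The quotients $x_{k-1}/x_k$ have product $1/x_p$. By the inequality of arithmetic and geometric means, the last sum is at least $p(x_p^{-1/p}-1)$. ∎

For tensor trains, equality occurs at every relative distance $E/\sigma(\mathbf u)\in(0,1)$; see Section 3.3. The same lemma shows that truncation barely increases small errors.

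**Lemma 2.** *Let $\mathbf u\in\mathcal M_{\le\mathbf r}$ with $\sigma(\mathbf u)=1$, and let $0\le h<1/\sqrt5$. If $\|\mathbf y-\mathbf u\|\le h\sqrt{1-h^2}$, then $\|\mathbf H_{\mathbf r}(\mathbf y)-\mathbf u\|\le h$.*

*Proof.* Put $E_j=\|\mathbf y_j-\mathbf u\|$, and suppose that $k\geq 1$ is the first index with $E_k>h$. By the Eckart–Young theorem, $\|\mathbf t_k\|\le E_{k-1}$. Hence $E_k\le2h<1$. For $j\le k$, the relation $\mathbf t_j\perp\mathbf y_j$, identity (4) and Lemma 1(b) with $\mathbf w=\mathbf y_j$ give
$$
E_j^2-E_{j-1}^2=2\langle\mathbf t_j,\mathbf u\rangle-\|\mathbf t_j\|^2\le\|Q_j^\perp\Delta_j\mathbf u\|^2\le\|\Delta_j\mathbf u\|^2E_k^2 .
$$
Since $\sum_{j\le k}\|\Delta_j\mathbf u\|^2=1-x_k\le E_k^2$, summation yields $E_k^2(1-E_k^2)\le h^2(1-h^2)$. Together with $E_k>h$, this forces $E_k^2\ge1-h^2>4h^2$, a contradiction. ∎

## 3 Radii of convergence for tensor recovery

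### 3.1 The restricted isometry property and the algorithms

The isometry constant $\delta_{\mathbf r}$ of a linear map $\mathcal A:\mathcal H_d\to\mathbb R^m$ is the least number such that
$$
\big|\,\|\mathcal A\mathbf w\|^2-\|\mathbf w\|^2\big|\le\delta_{\mathbf r}\|\mathbf w\|^2\qquad\text{for all }\mathbf w\in\mathcal M_{\le\mathbf r}.
$$
Throughout, $0<\delta<1$. If $\delta_{3\mathbf r}\le\delta$ and a linear space $X$ is contained in $\mathcal M_{\le3\mathbf r}$, then
$$
|\langle(I-\mathcal A^*\mathcal A)\mathbf w,\mathbf w'\rangle|\le\delta\|\mathbf w\|\|\mathbf w'\|\qquad\text{for }\mathbf w,\mathbf w'\in X.\tag{6}
$$
We use the following consequence of the Gaussian bound in [13, Theorem 2]. For tensor trains with mode sizes at most $n$ and ranks at most $r$, there is a map with $\delta_{\mathbf r}\le\delta$ and
$$
m\le C\delta^{-2}dnr^2\log(dr),\tag{7}
$$
where $C$ is an absolute constant.

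Both algorithms aim to minimise $\mathcal J(\mathbf v)=\frac12\|\mathcal A\mathbf v-\mathbf b\|^2$. RGI with step lengths $\omega_j$ is
$$
\boldsymbol\xi^j=P_{\mathcal T_{\mathbf u^j}}\mathcal A^*(\mathbf b-\mathcal A\mathbf u^j),\qquad
\mathbf u^{j+1}=R(\mathbf u^j,\omega_j\boldsymbol\xi^j).\tag{8}
$$
Here $R$ is a $C^2$ retraction on $\mathcal M_{\mathbf r}$ [1]. For every compact $K\subset\mathcal M_{\mathbf r}$ there are $C_R,h_0>0$ with
$$
\|R(\mathbf v,\boldsymbol\xi)-\mathbf v-\boldsymbol\xi\|\le C_R\|\boldsymbol\xi\|^2\qquad(\mathbf v\in K,\ \boldsymbol\xi\in\mathcal T_{\mathbf v},\ \|\boldsymbol\xi\|\le h_0).\tag{9}
$$
TIHT, which we always take with unit steps, is
$$
\mathbf u^{j+1}=\mathbf H_{\mathbf r}\big(\mathbf u^j+\mathcal A^*(\mathbf b-\mathcal A\mathbf u^j)\big).\tag{10}
$$

### 3.2 Convergence results for the Riemannian gradient iteration

For $2\le p\le\infty$, define $\rho_p(\delta)\in(0,1)$ by $\varphi_p(\rho_p(\delta))=\delta^2$. These numbers decrease to $\rho_\infty(\delta)$ as $p\to\infty$, and
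$$
\sqrt{1-\delta^2}\le\rho_\infty(\delta)\le\rho_p(\delta)\le\rho_2(\delta)=\frac{2\sqrt{1-\delta^2}}{2-\delta^2}.\tag{11}
$$
For example, $\rho_2(1/2)\approx0.9897$ and $\rho_\infty(1/2)\approx0.9504$.

**Theorem 2 (Convergence up to the critical radius).** *Let $\mathbf u\in\mathcal M_{\mathbf r}$, let $0<\varepsilon<\rho_p(\delta)\sigma(\mathbf u)$, and let $R$ be a retraction. There are $h,c>0$, depending on these data but not on $\mathcal A$, with the following property. Suppose that $\delta_{3\mathbf r}\le\delta$, $\mathbf b=\mathcal A\mathbf u$, $\mathbf u^0\in\mathcal M_{\le\mathbf r}$ and $\|\mathbf u^0-\mathbf u\|\le\varepsilon$. If $0<\omega_j\le1$ and $\omega_j\|\boldsymbol\xi^j\|\le h$ for all $j$, then the iterates (8) satisfy*
$$
\|\mathbf u^{j+1}-\mathbf u\|\le(1-c\,\omega_j)\|\mathbf u^j-\mathbf u\|.
$$
*In particular, RGI converges linearly for every sufficiently small constant step length.*

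*Proof.* The set $K=\{\mathbf v\in\mathcal M_{\le\mathbf r}:\|\mathbf v-\mathbf u\|\le\varepsilon\}$ is a compact subset of $\mathcal M_{\mathbf r}$. Let $\mathbf v\in K$, $E=\|\mathbf v-\mathbf u\|$ and $\boldsymbol\xi=P_{\mathcal T_{\mathbf v}}\mathcal A^*\mathcal A(\mathbf u-\mathbf v)$. We have the orthogonal decomposition
$$
\mathbf v+\boldsymbol\xi-\mathbf u=P_{\mathcal T_{\mathbf v}}(I-\mathcal A^*\mathcal A)(\mathbf v-\mathbf u)+(I-P_{\mathcal T_{\mathbf v}})(\mathbf v-\mathbf u).\tag{12}
$$
By (6) with $X=\mathcal T_{\mathbf v}+\mathbb R\mathbf u$, the first term has norm at most $\delta E$. Theorem 1 bounds the second, and we obtain
$$
\|\mathbf v+\boldsymbol\xi-\mathbf u\|\le qE,\qquad q^2=\delta^2+1-\varphi_p\big(\varepsilon/\sigma(\mathbf u)\big)<1 .
$$
It follows that $\|\boldsymbol\xi\|\le2E$. By convexity, $\|\mathbf v+\omega\boldsymbol\xi-\mathbf u\|\le(1-\omega(1-q))E$ for $0<\omega\le1$.

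Choose $h=\min\{h_0,(1-q)/(4C_R)\}$. If $\omega\|\boldsymbol\xi\|\le h$, then by (9) the retraction adds at most $2C_Rh\,\omega E\le\omega(1-q)E/2$. The claim follows by induction with $c=(1-q)/2$. ∎

The theorem also covers the unit steps of [13] if the retraction is chosen suitably. Indeed, $R\big(\mathbf v,\boldsymbol\xi/\sqrt{1+\|\boldsymbol\xi\|^2/h^2}\big)$ is again a retraction, and its unit steps are admissible steps for $R$.

For the usual retraction by truncation, no shortening of the steps is needed on a smaller ball. The solution and the iterates may then be singular points.

**Theorem 3 (Unit steps, overestimated ranks and noise).** *Let $0\ne\mathbf u\in\mathcal M_{\le\mathbf r}$, $\delta_{3\mathbf r}\le\delta$ and $\mathbf b=\mathcal A\mathbf u+\boldsymbol\eta$. Put*
$$
h=\sqrt{\frac{1-\delta^2}5},\qquad q=\sqrt{\frac{1+4\delta^2}{4+\delta^2}}<1 .
$$
*Assume that $\mathbf u^0\in\mathcal M_{\le\mathbf r}$, $\|\mathbf u^0-\mathbf u\|\le h\sigma(\mathbf u)$ and $2\|\boldsymbol\eta\|\le(1-q)h\sigma(\mathbf u)$. Then the iterates $\mathbf u^{j+1}=\mathbf H_{\mathbf r}(\mathbf u^j+\boldsymbol\xi^j)$, with $\boldsymbol\xi^j$ as in (8), satisfy*
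$$
\|\mathbf u^{j+1}-\mathbf u\|\le q\|\mathbf u^j-\mathbf u\|+2\|\boldsymbol\eta\|.
$$

*Proof.* Let $\sigma(\mathbf u)=1$ and suppose that $E=\|\mathbf u^j-\mathbf u\|\le h$. Then $h'=qE+2\|\boldsymbol\eta\|\le h$. The noise adds $P_{\mathcal T_{\mathbf u^j}}\mathcal A^*\boldsymbol\eta$ to (12), and by the TRIP this term has norm at most $\sqrt2\|\boldsymbol\eta\|$. Using Theorem 1 and $\delta^2+h^2=q^2(1-h^2)$, we find
$$
\|\mathbf u^j+\boldsymbol\xi^j-\mathbf u\|\le\sqrt{\delta^2+h^2}\,E+\sqrt2\|\boldsymbol\eta\|\le h'\sqrt{1-h^2}\le h'\sqrt{1-h'^2}.
$$
Lemma 2 gives $\|\mathbf u^{j+1}-\mathbf u\|\le h'$, and the claim follows by induction. ∎

### 3.3 A false stationary point at the critical radius

**Theorem 4 (The radius cannot be enlarged).** *Consider any format, with $\mathbf r=(r,\dots,r)$ and all $n_i\ge r+1$. Let $\mathcal G:\mathcal H_d\to\mathbb R^{m_0}$ have isometry constant at most $\delta$ at rank $(3r+3,\dots,3r+3)$. There are $\mathbf u,\mathbf v\in\mathcal M_{\mathbf r}$ and a map $\mathcal A$ with $m_0+3$ rows and $\delta_{3\mathbf r}\le\delta$ such that the following holds for $\mathbf b=\mathcal A\mathbf u$.*

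*(a) We have $\|\mathbf v-\mathbf u\|=\rho_d(\delta)\sigma(\mathbf u)$ and $\nabla\mathcal J(\mathbf v)\perp\mathcal T_{\mathbf v}$. Thus $\mathbf v$ is a fixed point of RGI for all step lengths and all retractions.*

*(b) If $r=1$ and $d\ge d_0(\delta)$, then $\mathbf v$ lies in the closure of a relatively open set $\Omega_0\subset\mathcal M_{\mathbf r}$ from which no continuous path in $\mathcal M_{\le\mathbf r}$ with nonincreasing $\mathcal J$ leads to $\mathbf u$. For each $\mathbf u^0\in\Omega_0$ and each retraction, RGI with sufficiently small step lengths does not converge to $\mathbf u$.*

For tensor trains $p=d$, so Theorems 2 and 4 match exactly, and $m_0$ can be taken of the order (7). For the other formats, the guaranteed relative radius lies between $\rho_p(\delta)$ and $\rho_d(\delta)$. By (11), the radius in Theorem 3 is optimal up to a factor $2\sqrt5$.

*Proof.* (a) Choose $\tau>0$ with
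$$
\frac{d\tau^2}{(1+\tau^2)^d-1}=\delta^2 .\tag{13}
$$
Put $\lambda=(1+\tau^2)^{-d/2}$, $\mathbf o=\mathbf e_0^{\otimes d}$ and $\mathbf s=2\sum_{l=2}^r\mathbf e_l^{\otimes d}$, and define
$$
\mathbf u=\lambda(\mathbf e_0+\tau\mathbf e_1)^{\otimes d}+\mathbf s,\qquad \mathbf v=\lambda\mathbf o+\mathbf s .
$$
Both tensors have rank $\mathbf r$, and $\sigma(\mathbf u)=1$. For $\mu\in\{0,1\}^d$, let $\mathbf e_\mu$ be the corresponding basis tensor and $|\mu|$ the number of ones. Then $\mathbf u-\mathbf v=\lambda\sum_{\mu\ne0}\tau^{|\mu|}\mathbf e_\mu$. Its norm is $\sqrt{1-\lambda^2}$, which equals $\rho=\rho_d(\delta)$ by (5). The unit tensors
$$
\mathbf f=d^{-1/2}\sum_{|\mu|=1}\mathbf e_\mu\in\mathcal T_{\mathbf v},\qquad \mathbf g=(\mathbf u-\mathbf v)/\rho
$$
satisfy $\langle\mathbf f,\mathbf g\rangle=\lambda\tau\sqrt d/\rho=\delta$. Consequently $\mathbf g-\delta\mathbf f$ is a combination of the $\mathbf e_\mu$ with $|\mu|\ge2$.

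For such a $\mu$, choose $\alpha_k$ separating two of its ones. The projections belonging to $\mathbf v$ then satisfy $P_k^\perp Q_k^\perp\mathbf e_\mu=\mathbf e_\mu$. By (3), we conclude that
$$
\mathbf g-\delta\mathbf f\perp\mathcal T_{\mathbf v}.\tag{14}
$$
In particular, Theorem 1 holds with equality when $p=d$.

Let $X=\operatorname{span}\{\mathbf o,\mathbf f,\mathbf g\}$. Each of its elements is a combination of $\mathbf o$ and $\mathbf f$, which has ranks at most two, plus an elementary tensor. Let $S$ be the reflection of the plane $\operatorname{span}\{\mathbf f,\mathbf g\}$ that exchanges $\mathbf f$ and $\mathbf g$. This plane is orthogonal to $\mathbf o$. Define $B:X\to X$ as $I-\delta S$ on the plane and by $B\mathbf o=\mathbf o$. Then $B$ is symmetric with eigenvalues $1$ and $1\pm\delta$. Set
$$
\mathcal A\mathbf w=\big(B^{1/2}P_X\mathbf w,\ \mathcal G(\mathbf w-P_X\mathbf w)\big)\in X\times\mathbb R^{m_0}\cong\mathbb R^{m_0+3}.
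$$
If $\mathbf w\in\mathcal M_{\le3\mathbf r}$, then $\mathbf w-P_X\mathbf w$ has ranks at most $3r+3$. Hence $\delta_{3\mathbf r}\le\delta$. On $X$ we have $\mathcal A^*\mathcal A=B$, so
$$
\nabla\mathcal J(\mathbf v)=-\rho B\mathbf g=-\rho(\mathbf g-\delta\mathbf f).
$$
Now (14) proves (a).

(b) Expand the denominator in (13). Its first two terms, and the bound $\binom d{j+1}\le\frac{d-1}2\binom dj$ for $j\ge1$, give respectively
$$
d\tau^2\le4\delta^{-2},\qquad 1-\delta^2\le\tfrac12(d-1)\tau^2 .\tag{15}
$$
Consider $\mathbf x=\mathbf x_1\otimes\cdots\otimes\mathbf x_d$ with $\langle\mathbf x_i,\mathbf e_0\rangle=1$, and put $\theta_i=\langle\mathbf x_i,\mathbf e_1\rangle$. Since $r=1$, we have $\mathbf u\in X$ and $B\mathbf u=\mathbf u-\lambda\tau\sqrt d\,\mathbf f$. Therefore
$$
\langle\mathcal A\mathbf u,\mathcal A\mathbf x\rangle=\lambda\,\ell(\mathbf x),\qquad
\ell(\mathbf x)=\prod_i(1+\tau\theta_i)-\tau\sum_i\theta_i .
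$$
Moreover, $\mathcal A^*\mathcal A\mathbf o=\mathbf o$ gives $\|\mathcal A\mathbf x\|^2=1+\|\mathcal A(\mathbf x-\mathbf o)\|^2$. Minimising over a scalar factor yields
$$
\min_{c\in\mathbb R}\mathcal J(c\mathbf x)=\mathcal J(\mathbf v)+\frac{\lambda^2}2\Big(1-\frac{\ell(\mathbf x)^2}{\|\mathcal A\mathbf x\|^2}\Big).\tag{16}
$$

Fix $L=L(\delta)>1$ so large that $(1+2\delta^{-1}\sqrt{\log_2L}+\log_2L)^2\le(1-\delta)L$. Let $d>4L/\delta^2$, so that $\tau\sqrt L<1$. The set
$$
\Omega=\Big\{c\mathbf x:\ c\ne0,\ \sum_i\theta_i<0,\ \|\mathbf x\|^2<L\Big\}
$$
is open in $\mathcal M_{\le\mathbf r}$, and $\mathbf u$ is not in its closure. We claim that $\mathcal J\ge\mathcal J(\mathbf v)$ on its boundary.

This holds at $0$, since $\mathcal J(0)=\mathcal J(\mathbf v)+\lambda^2/2$. At every other point of the closure, all factors $1+\tau\theta_i$ are positive and have mean at most one. Hence $0<\ell(\mathbf x)\le1+\tau|\sum_i\theta_i|$. If $\sum_i\theta_i=0$, the claim follows from (16) and $\|\mathcal A\mathbf x\|\ge1$.

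Suppose instead that $\|\mathbf x\|^2=L$. Then $\sum_i\log_2(1+\theta_i^2)\le\log_2L$. At most $\log_2L$ indices have $|\theta_i|>1$, and each of these has $\tau|\theta_i|<1$. The remaining indices satisfy $\theta_i^2\le\log_2(1+\theta_i^2)$. By the Cauchy–Schwarz inequality and (15),
$$
\tau\sum_i|\theta_i|\le2\delta^{-1}\sqrt{\log_2L}+\log_2L .
$$
Thus $\ell(\mathbf x)^2\le(1-\delta)L\le\|\mathcal A\mathbf x\|^2$, and (16) proves the claim.

Let $\Omega_0=\{\mathbf w\in\Omega:\mathcal J(\mathbf w)<\mathcal J(\mathbf v)\}$. By the claim, a path that starts in $\Omega_0$ and has nonincreasing $\mathcal J$ cannot leave $\Omega$. For $\mathbf x=(\mathbf e_0-t\mathbf e_1)^{\otimes d}$ with $t\downarrow0$, we use $\|\mathcal A\mathbf f\|^2=1-\delta^2$ to obtain
$$
\frac{\ell(\mathbf x)^2}{\|\mathcal A\mathbf x\|^2}=1+d\big((d-1)\tau^2-(1-\delta^2)\big)t^2+\mathcal O(t^3).
$$
The coefficient of $t^2$ is positive by (15). The minimisers in (16) therefore lie in $\Omega_0$ for small $t$, and they tend to $\mathbf v$.

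Finally, let $\mathbf u^0\in\Omega_0$. The set $K=\{\mathbf w\in\Omega:\mathcal J(\mathbf w)\le\mathcal J(\mathbf u^0)\}$ is closed by the claim and bounded by the TRIP. For small $\omega$, uniformly on $K$, a step of (8) stays in $\Omega$. By (9), it changes $\mathcal J$ by $-\omega\|\boldsymbol\xi\|^2+\mathcal O(\omega^2\|\boldsymbol\xi\|^2)\le0$. Hence all iterates remain in $K$. ∎

### 3.4 The radius of iterative hard thresholding

In this section we use the TT format. TIHT truncates the full gradient step, whose matricisations are only weakly controlled by the TRIP. The radius of convergence therefore depends on the mode size.

**Theorem 5 (Local convergence of TIHT).** *Let $n\ge2$, all $n_i\le n$ and all $r_k\le r$. Suppose that $0\ne\mathbf u\in\mathcal M_{\le\mathbf r}$, $\mathbf b=\mathcal A\mathbf u$ and $\delta_{3\mathbf r}\le\delta$. If $\mathbf u^0\in\mathcal M_{\le\mathbf r}$ and*
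$$
\|\mathbf u^0-\mathbf u\|\le\frac{(1-\delta)\,\sigma(\mathbf u)}{4\sqrt r\,n^{d-2}},
$$
*then the iterates (10) satisfy $\|\mathbf u^{j+1}-\mathbf u\|\le\frac{1+\delta}2\|\mathbf u^j-\mathbf u\|$.*

*Proof.* Let $\sigma(\mathbf u)=1$, and let $\mathbf v\in\mathcal M_{\le\mathbf r}$ lie in the stated ball. Put
$$
E=\|\mathbf v-\mathbf u\|,\qquad \mathbf g=(I-\mathcal A^*\mathcal A)(\mathbf v-\mathbf u),\qquad \mathbf y=\mathbf u+\mathbf g .
$$
The next iterate is $\mathbf v'=\mathbf H_{\mathbf r}(\mathbf y)$, with error $E'=\|\mathbf v'-\mathbf u\|$. We use the projections of this truncation and first show that
$$
\|\Pi_{k-1}\mathbf g\|_{(k)}\le\gamma_k:=\delta E\,n^{(d-k-1)/2}.\tag{17}
$$
If the left side is nonzero, let $\mathbf a$ be a leading left singular vector of unit norm. It is fixed by $P_1,\dots,P_{k-1}$. Hence $\mathbf a\otimes\mathbf e_{\mu_{k+1}}\otimes\cdots\otimes\mathbf e_{\mu_{d-1}}\otimes\mathbf z\in\mathcal M_{\le\mathbf r}$ for all indices and all vectors $\mathbf z$. By (6), each mode-$d$ fibre of the contraction of $\mathbf g$ with $\mathbf a$ has norm at most $\delta E$. There are at most $n^{d-k-1}$ such fibres, which proves (17). We also have
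$$
\sum_k\gamma_k^2\le2\gamma_1^2,\qquad\sum_k\gamma_k^4\le2\gamma_1^4,\qquad\gamma_1^2\le\frac{(1-\delta)E}{4\sqrt r}\le\frac1{16r}.
$$

The $k$-th matricisation of $\Pi_{k-1}\mathbf u$ has rank at most $r_k$, so (17) implies $\|\mathbf t_k\|_{(k)}\le\gamma_k$. The matricisation of $\Delta_k\mathbf u=\mathbf t_k-\Delta_k\mathbf g$ thus has spectral norm at most $2\gamma_k$, and its rank is at most $r$. In Lemma 1 we therefore have $x_k\ge1-8r\gamma_1^2\ge1/2$.

Since $Q_k^\perp\Pi_k\mathbf u=-Q_k^\perp\Pi_k\mathbf g$, Lemma 1(a) gives $\|Q_k^\perp\Delta_k\mathbf u\|\le\sqrt2\gamma_k\|\Delta_k\mathbf u\|$. By (4) and the duality of the spectral and nuclear norms,
$$
\langle\mathbf t_k,\mathbf u\rangle\le\sqrt{2r}\,\gamma_k^2\,\|\Delta_k\mathbf u\|.
$$
Furthermore, $\sum_k\|\Delta_k\mathbf u\|^2\le E'^2$ and $\mathbf y-\mathbf v'\perp\mathbf v'$. The Cauchy–Schwarz inequality and (6) on $\operatorname{span}\{\mathbf u,\mathbf v,\mathbf v'\}$ now give
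$$
E'^2=\sum_k\langle\mathbf t_k,\mathbf u\rangle+\langle\mathbf g,\mathbf v'-\mathbf u\rangle\le\big(2\sqrt r\,\gamma_1^2+\delta E\big)E'\le\frac{1+\delta}2\,EE' .
$$
The claim follows by induction. ∎

The power of $n$ cannot be improved, even if a null set of initial guesses is excluded.

**Theorem 6 (An attracting false fixed point).** *Fix $d\ge3$, $\mathbf r=(r,\dots,r)$ and $\delta$. There are $C$ and $n_0$, depending on these parameters, such that the following holds for $n_1=\dots=n_d=n\ge n_0$. There exist $\mathbf u,\mathbf v\in\mathcal M_{\mathbf r}$ and a map $\mathcal A$ with $m\le Cn$ and $\delta_{3\mathbf r}\le\delta$ such that*
$$
0<\|\mathbf v-\mathbf u\|\le C\,\sigma(\mathbf u)\,n^{-(d-2)},
$$
*and TIHT with $\mathbf b=\mathcal A\mathbf u$ converges to $\mathbf v$ from every point of a neighbourhood of $\mathbf v$ in $\mathcal M_{\le\mathbf r}$.*

*Proof.* Put $\kappa=\delta/5$ and
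$$
\mathbf z=\mathbf e_1-\kappa\mathbf e_2,\qquad\mathbf a_1=\mathbf e_0+\mathbf z,\qquad\mathbf a_2=(4/\kappa-\kappa)\mathbf e_1-2\mathbf e_2 .
$$
Let $\beta=\frac\kappa2(\|\mathbf a_1\|^2+\|\mathbf a_2\|^2)^{-1/2}$.

*Step 1: a large tensor that is nearly orthogonal to low rank tensors.* Consider tensors of order $d-1$ that use only the indices $r+2,\dots,n-1$. By (7), there is a map on this space with $\mathcal O(n)$ rows and isometry constant at most $1/2$ at rank $3r$. Testing it on basis tensors shows that the squared norms of its rows sum to at least $(n-r-2)^{d-1}/2$. Each row has inner product at most $\sqrt{3/2}$ with every unit tensor of ranks at most $3r$. Restricting a tensor to these indices does not increase its ranks. A multiple $\mathbf q$ of the longest row, extended by zero, therefore satisfies
$$
M:=\|\mathbf q\|^2\ge n^{d-2}/C,\qquad|\langle\mathbf q,\mathbf w\rangle|\le\beta\|\mathbf w\|\tag{18}
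$$
for all $\mathbf w$ of order $d-1$ and ranks at most $3r$.

*Step 2: the tensors and the measurement map.* Choose $c,s>0$ with $c^2+s^2=1$ and $Ms=c$. Then $s\le1/M\to0$ as $n\to\infty$. Put $\mathbf o=\mathbf e_0^{\otimes(d-1)}$, $\mathbf f_i=\mathbf e_i\otimes\mathbf o$ and $\mathbf p=2\sum_{l=3}^{r+1}\mathbf e_l^{\otimes d}$, and define
$$
\mathbf u=c\,\mathbf f_0-s\,\mathbf f_1+\mathbf p,\qquad\mathbf v=c\,\mathbf f_0+\mathbf p .
$$
Both have rank $\mathbf r$, with $\sigma(\mathbf u)=1$ and $\|\mathbf v-\mathbf u\|=s$. This gives the asserted distance.

The space $X=\mathcal T_{\mathbf v}$ contains $\mathbf f_1$ and $\mathbf f_2$. By (3) with $k=2$, it is orthogonal to $\mathbf a_i\otimes\mathbf q$. Define $S:X\to X$ and $\Gamma:X\to\mathcal H_d$ by
$$
S\mathbf f_1=\kappa\mathbf f_2,\qquad S\mathbf f_2=\kappa\mathbf f_1,\qquad\Gamma\mathbf f_i=\mathbf a_i\otimes\mathbf q\quad(i=1,2),
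$$
and by zero on $X\cap\{\mathbf f_1,\mathbf f_2\}^\perp$. Let $B=(I-S)^{1/2}$. By (7), choose $\mathcal G$ with $\mathcal O(n)$ rows and isometry constant at most $\kappa$ at rank $5\mathbf r$. Set
$$
\mathcal A\mathbf w=\big(BP_X\mathbf w-B^{-1}\Gamma^*\mathbf w,\ \mathcal G(\mathbf w-P_X\mathbf w)\big).
$$
Since $\dim X\le dnr^2$, this map has $\mathcal O(n)$ rows.

Without the term $B^{-1}\Gamma^*\mathbf w$, its isometry constant at rank $3\mathbf r$ would be at most $\kappa$. For $\mathbf w\in\mathcal M_{\le3\mathbf r}$, apply (18) to the contractions of $\mathbf w$ with $\mathbf a_1$ and $\mathbf a_2$. Together with $\|B^{-1}\|\le2$, this gives $\|B^{-1}\Gamma^*\mathbf w\|\le\kappa\|\mathbf w\|$. Hence $\big|\|\mathcal A\mathbf w\|-\|\mathbf w\|\big|\le2\kappa\|\mathbf w\|$, and $\delta_{3\mathbf r}\le5\kappa=\delta$. Finally, $\Gamma^*$ vanishes on $X$, so
$$
(I-\mathcal A^*\mathcal A)\mathbf w=S\mathbf w+\Gamma\mathbf w\qquad\text{for }\mathbf w\in X.\tag{19}
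$$

*Step 3: the fixed point.* The TIHT map is $\Phi(\mathbf w)=\mathbf H_{\mathbf r}(\mathbf u+(I-\mathcal A^*\mathcal A)(\mathbf w-\mathbf u))$. At $\mathbf w=\mathbf v+t_1\mathbf f_1+t_2\mathbf f_2$, equation (19) shows that the argument of $\mathbf H_{\mathbf r}$ is $\mathbf y=\mathbf h\otimes\mathbf o+\mathbf a\otimes\mathbf q+\mathbf p$, where
$$
\mathbf h=c\,\mathbf e_0-s\mathbf z+\kappa(t_1\mathbf e_2+t_2\mathbf e_1),\qquad\mathbf a=(s+t_1)\mathbf a_1+t_2\mathbf a_2 .
$$
The Gram matrix of the first matricisation consists of a block $4I_{r-1}$, coming from $\mathbf p$, and the block $G=\mathbf h\mathbf h^T+M\mathbf a\mathbf a^T$. At $t_1=t_2=0$, the relation $Ms=c$ cancels the mixed terms, leaving
$$
G=(c^2+cs)\,\mathbf e_0\mathbf e_0^T+(s^2+cs)\,\mathbf z\mathbf z^T.\tag{20}
$$

Let $n$ be large and $t_1,t_2$ small, and let $\mathbf x$ be the leading unit eigenvector of $G$ near $\mathbf e_0$. The first truncation step gives
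$$
\langle\mathbf x,\mathbf h\rangle\,\mathbf x\otimes\mathbf o+\langle\mathbf x,\mathbf a\rangle\,\mathbf x\otimes\mathbf q+\mathbf p .
$$
In the second matricisation, these three terms have mutually orthogonal row spaces and mutually orthogonal column spaces. The first has norm close to $c$, while the second has norm close to $\sqrt{cs}$ and is discarded. The remaining steps change nothing. Therefore
$$
\Phi(\mathbf v+t_1\mathbf f_1+t_2\mathbf f_2)=\langle\mathbf x,\mathbf h\rangle\,\mathbf x\otimes\mathbf o+\mathbf p .\tag{21}
$$
At $t_1=t_2=0$ we have $\mathbf x=\mathbf e_0$, so $\Phi(\mathbf v)=\mathbf v$.

*Step 4: attraction.* In every truncation step above, the $r$-th singular value is strictly larger than the next. Hence $\Phi$ is a smooth map from a neighbourhood of $\mathbf v$ in $\mathcal M_{\mathbf r}$ to $\mathcal M_{\mathbf r}$. By (19), $D\Phi(\mathbf v)$ vanishes on $X\cap\{\mathbf f_1,\mathbf f_2\}^\perp$. Its nonzero eigenvalues are thus those of the matrix $N=(\langle\mathbf f_i,D\Phi(\mathbf v)\mathbf f_j\rangle)_{i,j=1,2}$.

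At $t_1=t_2=0$, the components of $(\partial_{t_1}G)\mathbf e_0$ and $(\partial_{t_2}G)\mathbf e_0$ orthogonal to $\mathbf e_0$ are $c(\kappa\mathbf e_2+2\mathbf z)$ and $c(\kappa\mathbf e_1+\mathbf a_2)$. First order perturbation of the eigenvector in (20), inserted into (21), gives in the coordinates $\mathbf e_1,\mathbf e_2$
$$
N=c^2\big((c^2+cs)I-(s^2+cs)\mathbf z\mathbf z^T\big)^{-1}\begin{pmatrix}2&4/\kappa\\-\kappa&-2\end{pmatrix}.
$$
As $n\to\infty$, the factor in front of the last matrix tends to the identity. The last matrix has trace and determinant zero. So for large $n$, the spectral radius of $D\Phi(\mathbf v)$ is less than one, and $\mathbf v$ attracts a neighbourhood in $\mathcal M_{\mathbf r}$. This is also a neighbourhood in $\mathcal M_{\le\mathbf r}$. ∎

At this fixed point, $\mathbf y-\mathbf u$ is orthogonal to $\mathbf v-\mathbf u$. Hence $\|\mathbf v-\mathbf y\|>\|\mathbf u-\mathbf y\|$, and the additional hypothesis of [13, Theorem 4] fails at relative distance $\mathcal O(n^{-(d-2)})$ from the solution. For large $n$, Theorem 3 shows that RGI recovers $\mathbf u$ from the same measurements and from all initial guesses near $\mathbf v$.

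## 4 Concluding remarks

Under the TRIP, the radius of convergence of RGI is comparable to $\sqrt{1-\delta^2}\,\sigma(\mathbf u)$ in the worst case, uniformly in the order and the format. For tensor trains of known, equal ranks and short steps, it is exactly $\rho_d(\delta)\sigma(\mathbf u)$. For TIHT on tensor trains of fixed order $d\geq3$, rank and $\delta$, it has order $\sigma(\mathbf u)n^{-(d-2)}$. The iterations in Theorems 3 and 5 differ only in the projection of the gradient onto the tangent space, so this projection accounts for the whole difference.

Some questions remain open. For the Tucker format and for binary trees, we do not know whether $p$ can be replaced by $d$ in Theorem 1. This would make the radius exact in those formats too. For unit steps followed by truncation, we have determined the radius of RGI only up to an absolute factor. Finally, the radii for Gaussian maps may be larger than in our worst-case examples, and tensor completion is not covered because the TRIP fails there.
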